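# A Single Contraction for Parameter Convergence in Non-autonomous Systems with Discontinuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a differential equation after smoothing its input is justified only if the fitted parameters approach the correct value as the smoothing is removed. Gu, Hyun, Jo and Kim (2026) proved this for the heat-kernel smoothing used in Deep Predictor–Corrector Networks (DePCoN). We give a shorter proof. The contraction that constructs the trajectories also bounds the distance between any two of them, and this one inequality supplies everything the theorem needs from the dynamics. The proof covers merely integrable inputs and noisy or sampled data. It gives the square-root error bound derived by Gu et al., with the same constant. Their theorem as printed asserts a linear bound, which we show is false under their assumptions and true under a stronger growth condition.

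## 1. Introduction

Replacing a difficult objective by a smoother one generally moves its minimizers. Any method built on such a replacement needs a guarantee that this bias disappears in the limit.

The question arises when a system $\dot y=F(y,p,S(t))$ with a discontinuous input $S$ is fitted to data. DePCoN (Gu et al., 2026) replaces $S$ by its heat-kernel smoothing $S_\tau$, and hence the least-squares loss $L$ by a loss $L_\tau$. The main theorem of that paper, Theorem B.9, compares minimizers $p_\tau$ of $L_\tau$ with a minimizer $p_{\mathrm o}$ of $L$ on a compact set $P$. It has two parts.

1. As $\tau\to0^+$, we have $L(p_\tau)\to L(p_{\mathrm o})$, and any limit of $p_\tau$ minimizes $L$.
2. If $L^{1/2}$ grows quadratically away from $p_{\mathrm o}$, then $p_\tau\to p_{\mathrm o}$, at a rate controlled by $\delta_\tau=\sup_P|L_\tau^{1/2}-L^{1/2}|$.

Its proof takes the existence of trajectories from standard theory and then develops their stability separately, through two lemmas and three corollaries.

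In this paper, we obtain existence and stability together, from one inequality for the Picard map (Table 1). Throughout, labels of the form B.$n$ refer to Gu et al., and our own statements are numbered 1–6.

**Table 1.** Ingredients of the two proofs.

| Task | Gu et al. (2026) | This paper |
|---|---|---|
| Existence of trajectories | Standard theory, not proved | Lemma 3 |
| Dependence on the input | Splitting, squaring, Hölder, Grönwall (B.6, B.7) | Lemma 3 with $p=q$ |
| Continuity of $L$ in the parameter | Used implicitly | Lemma 3 with $u=v$ |
| Convergence $S_\tau\to S$ | Quoted approximate-identity theorem (B.4, B.5) | Proved directly (Lemma 4) |
| Bounds for large $\tau$ | Young's inequality (B.5, B.8) | Not needed |
| Comparison of minimizers | Chain of three inequalities | The same chain |

## 2. Related Works

The closest work is Gu et al. (2026), to whom the theorem is due. Jo, Josić and Kim (2026) gave an earlier convergence analysis of the same type for neural approximations of the input. Jo (2026) studies the related problem in which the heat kernel acts on the objective itself.

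Our tools are classical. The exponentially weighted norm is due to Bielecki (1956), and its use for continuous dependence is well established (e.g., Rzepecki, 1977). Bounding the distance to a fixed point by a residual is a case of the fundamental contraction inequality emphasized by Palais (2007). Picard iteration has also been used as an algorithm for parameter estimation (Talitckii and Peet, 2025). Reduction to step functions is the usual density argument of integration theory.

The final comparison of minimizers is the one used by Gu et al. It is standard in the stability theory of optimization, as is the passage from a growth condition to a rate (Attouch and Wets, 1993; Bonnans and Shapiro, 2000). Our contribution is the shorter route to that comparison, together with the example that determines the correct exponent.

## 3. Main Results

### 3.1. Failure of the Linear Rate under the Stated Assumptions

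Gu et al. state their rate in two ways. Their outline (Step B.4) and their proof give
$$|p_\tau-p_{\mathrm o}|=O(\delta_\tau^{1/2}),$$
whereas the statement of Theorem B.9(ii) reads $|p_\tau-p_{\mathrm o}|\le C\delta_\tau$.

The second version is false. Proposition 6 gives a scalar system, driven by one rectangular pulse, that satisfies all of their assumptions and has
$$|p_\tau-p_{\mathrm o}|\ge\tfrac34\,\delta_\tau^{1/2},\qquad 0<\delta_\tau\to0 .$$
Thus $1/2$ is the best exponent that those assumptions allow.

### 3.2. Convergence from a Single Contraction

Theorem 5 proves part (i) of Theorem B.9. It also shows that if $L^{1/2}(p)\ge L^{1/2}(p_{\mathrm o})+c|p-p_{\mathrm o}|^\alpha$ on $P$, then
$$|p_\tau-p_{\mathrm o}|\le(2\delta_\tau/c)^{1/\alpha}\longrightarrow0 .$$

The case $\alpha=2$ is part (ii), with the rate and constant that Gu et al. derive. The case $\alpha=1$ gives the linear rate. For exact data, its hypothesis is $L(p)\ge c^2|p-p_{\mathrm o}|^2$, that is, quadratic growth of $L$ rather than of $L^{1/2}$. Neither case uses differentiability of $F$ or any condition on Hessians.

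## 4. Methodology

### 4.1. Description of the system

Fix $T>0$, an initial state $y^0\in\mathbb R^{d_y}$, and a nonempty compact set $P\subset\mathbb R^{d_p}$. For $p\in P$ and an integrable input $u:[0,T]\to\mathbb R$, the trajectory $y_{p,u}$ is the continuous solution of
$$y(t)=y^0+\int_0^tF\big(y(s),p,u(s)\big)\,ds,\qquad 0\le t\le T.\tag{1}$$
Its existence and uniqueness are part of Lemma 3.

### 4.2. Construction of the smoothed inputs and losses

Let $S\in\mathcal L^1([0,T])$, extended by zero to $\mathbb R$. This includes the square-integrable inputs of Gu et al. Set $S_0=S$ and
$$S_\tau=K_\tau*S,\qquad K_\tau(h)=(4\pi\tau)^{-1/2}e^{-h^2/(4\tau)}\qquad(\tau>0).$$
Given data $y_{\mathrm o}\in\mathcal L^2([0,T];\mathbb R^{d_y})$, define
$$L_\tau(p)=\int_0^T|y_{p,S_\tau}-y_{\mathrm o}|^2\,dt,\qquad L=L_0,\qquad \delta_\tau=\sup_{p\in P}\big|L_\tau^{1/2}(p)-L^{1/2}(p)\big| .$$

As in the proof of Theorem B.9, a *minimizer* is a global minimizer on $P$. We write $p_{\mathrm o}$ for a minimizer of $L$. Gu et al. take $y_{\mathrm o}=y_{p_{\mathrm o},S}$, so their true parameter is a minimizer with zero loss.

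## 5. Conclusion

The convergence theorem for DePCoN follows from the contraction that defines its trajectories, combined with the convergence of the smoothed inputs in mean. Under the original assumptions, the optimal error exponent is $1/2$. Like the original theorem, these results concern exact minimizers at each scale and do not address the training of the predictor network.

## A. Preliminaries

### A.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the norm of $\mathcal L^1(\mathbb R)$, and $\|\cdot\|_\infty$ for the maximum norm on $[0,T]$. A *step function* $g$ is a finite linear combination of indicators of bounded intervals, and $V(g)$ is the sum of the absolute values of its jumps.

### A.2. Standard facts

Besides Fubini's theorem and dominated convergence, we use two facts.

- A map of a Banach space into itself with Lipschitz constant less than one has exactly one fixed point (Banach, 1922).
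- Step functions are dense in $\mathcal L^1(\mathbb R)$ (Stein and Shakarchi, 2005, Chapter 2).

## B. Convergence of the Minimizers as $\tau\to0^+$

**Assumption 1** (Lipschitz dynamics). The map $F:\mathbb R^{d_y}\times P\times\mathbb R\to\mathbb R^{d_y}$ is continuous, and there are $C_1,C_2>0$ such that, throughout its domain,
$$|F(y,p,s)-F(\tilde y,p,\tilde s)|\le C_1|y-\tilde y|+C_2|s-\tilde s| .$$

This follows from Assumption B.2 of Gu et al. With $M=\max_{p\in P}|F(0,p,0)|$, it gives
$$|F(y,p,s)|\le M+C_1|y|+C_2|s| .\tag{2}$$

**Assumption 2** (Optional growth condition). There are $c,\alpha>0$ such that
$$L^{1/2}(p)\ge L^{1/2}(p_{\mathrm o})+c\,|p-p_{\mathrm o}|^\alpha\qquad\text{for all }p\in P .$$

Assumption B.3 of Gu et al. is the case $\alpha=2$.

The proof has three steps.

**Step 1 (Trajectories).** One contraction constructs and compares all trajectories (Lemma 3).

**Step 2 (Inputs).** The smoothed inputs converge in mean (Lemma 4).

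**Step 3 (Minimizers).** Two substitutions in Lemma 3 give continuity and uniform convergence of $L_\tau^{1/2}$, and the conclusion follows (Theorem 5).

**Lemma 3.** *Under Assumption 1, equation (1) has exactly one continuous solution. If $p,q\in P$, $u,v\in\mathcal L^1([0,T])$ and $z=y_{q,v}$, then*
$$\|y_{p,u}-z\|_\infty\le 2e^{2C_1T}\int_0^T\big|F(z,p,u)-F(z,q,v)\big|\,dt .\tag{3}$$

*Proof.* Give $C([0,T];\mathbb R^{d_y})$ the complete norm $\|x\|_*=\max_t e^{-2C_1t}|x(t)|$. Let $\Phi y$ denote the right side of (1). By (2), $\Phi$ maps this space into itself. Moreover,
$$|\Phi x(t)-\Phi\tilde x(t)|\le C_1\|x-\tilde x\|_*\int_0^te^{2C_1s}\,ds\le\tfrac12e^{2C_1t}\|x-\tilde x\|_* .$$
Thus $\Phi$ is $\frac12$-Lipschitz and has a unique fixed point $y=y_{p,u}$. Now
$$\|y-z\|_*\le\|\Phi y-\Phi z\|_*+\|\Phi z-z\|_*\le\tfrac12\|y-z\|_*+\|\Phi z-z\|_\infty ,$$
so $\|y-z\|_\infty\le2e^{2C_1T}\|\Phi z-z\|_\infty$. Since $(\Phi z-z)(t)=\int_0^t[F(z,p,u)-F(z,q,v)]\,ds$, this gives (3). ∎

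**Lemma 4.** *For every step function $g$ and every $\tau>0$,*
$$\|S_\tau-S\|_1\le2\|S-g\|_1+2V(g)\sqrt{\tau/\pi}.\tag{4}$$
*Consequently, $\|S_\tau-S\|_1\to0$ as $\tau\to0^+$.*

*Proof.* Shifting a jump of height $a$ by $h$ sweeps out area $|ah|$, so $\|g(\cdot-h)-g\|_1\le V(g)|h|$. Averaging against the probability density $K_\tau$ gives
$$\|K_\tau*g-g\|_1\le V(g)\int_{\mathbb R}|h|K_\tau(h)\,dh=2V(g)\sqrt{\tau/\pi}.$$
Also $\|K_\tau*(S-g)\|_1\le\|S-g\|_1$ by Fubini, and (4) follows from the triangle inequality. Finally, $\limsup_{\tau\to0^+}\|S_\tau-S\|_1\le2\|S-g\|_1$, which can be made arbitrarily small by density. ∎

**Theorem 5.** *Under Assumption 1, every $L_\tau$ with $\tau\ge0$ is continuous on $P$ and so has a minimizer, and $\delta_\tau\to0$ as $\tau\to0^+$. Let $p_\tau$ be any minimizer of $L_\tau$.*

*(i) As $\tau\to0^+$, we have $L(p_\tau)\to L(p_{\mathrm o})$, and every accumulation point of $p_\tau$ minimizes $L$.*

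*(ii) If Assumption 2 also holds, then $|p_\tau-p_{\mathrm o}|\le(2\delta_\tau/c)^{1/\alpha}$ for all $\tau>0$. In particular, $p_\tau\to p_{\mathrm o}$.*

*Proof.* By the triangle inequality, the misfit $x\mapsto\|x-y_{\mathrm o}\|_{\mathcal L^2([0,T])}$ is $\sqrt T$-Lipschitz for the norm $\|\cdot\|_\infty$.

First take $u=v=S_\tau$ in (3) and let $p\to q$. The integrand tends to zero pointwise and is dominated by (2). Hence $L_\tau$ is continuous.

Next take $p=q$, $u=S_\tau$ and $v=S$. The integrand is at most $C_2|S_\tau-S|$ for every $p$, so Lemma 4 gives
$$\delta_\tau\le2C_2\sqrt T\,e^{2C_1T}\,\|S_\tau-S\|_1\longrightarrow0 .\tag{5}$$

Since $p_{\mathrm o}$ and $p_\tau$ are minimizers,
$$L^{1/2}(p_{\mathrm o})\le L^{1/2}(p_\tau)\le L_\tau^{1/2}(p_\tau)+\delta_\tau\le L_\tau^{1/2}(p_{\mathrm o})+\delta_\tau\le L^{1/2}(p_{\mathrm o})+2\delta_\tau .$$
Together with (5) and the continuity of $L$, this proves (i). Under Assumption 2 it gives $c|p_\tau-p_{\mathrm o}|^\alpha\le2\delta_\tau$, which proves (ii). ∎

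**Remark.** The same proof applies to the sampled loss $N^{-1}\sum_{i=1}^N|y_{p,S_\tau}(t_i)-y_{\mathrm o}(t_i)|^2$, with $\sqrt T$ replaced by $1$. If $S$ is itself a step function, taking $g=S$ in (4) gives $\delta_\tau=O(\sqrt\tau)$, and (ii) becomes $|p_\tau-p_{\mathrm o}|=O(\tau^{1/(2\alpha)})$.

## C. Sharpness of the Error Estimate

The following example is not used in the proof of Theorem 5. It shows why the printed rate in Theorem B.9(ii) must be corrected.

**Proposition 6.** *Let $d_y=d_p=1$, $T=1$, $P=[\frac14,4]$, $y^0=0$, $y_{\mathrm o}\equiv0$, and*
$$S=\mathbf 1_{[1/3,\,2/3]},\qquad F(y,p,s)=(p-1)^2-\sin^2(\pi s).$$
*Then:*

*(a) $F$ is smooth, $y_{\mathrm o}$ is the trajectory with parameter $p_{\mathrm o}=1$, and Assumptions 1 and 2 hold with $\alpha=2$.*

*(b) For every $\tau>0$, $L_\tau$ has an interior minimizer at which $L_\tau''>0$.*

*(c) For every $\tau>0$, every minimizer of $L_\tau$ satisfies $|p_\tau-p_{\mathrm o}|\ge\frac34\delta_\tau^{1/2}>0$.*

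*By (a) and (b), Assumptions B.1–B.3 of Gu et al. hold. By (c) and (5), the bound $|p_\tau-p_{\mathrm o}|=O(\delta_\tau^\beta)$ fails for every $\beta>\frac12$.*

*Proof.* (a) Assumption 1 holds with $C_1=1$ and $C_2=\pi$. Since $S$ takes only the values $0$ and $1$, we have $y_{p,S}(t)=(p-1)^2t$. Hence $y_{1,S}=y_{\mathrm o}$ and $L^{1/2}(p)=(p-1)^2/\sqrt3$.

(b) For $\tau>0$, set
$$r(t)=\int_0^t\sin^2\big(\pi S_\tau(s)\big)\,ds,\qquad a=3\int_0^1t\,r(t)\,dt .$$
Since $0<S_\tau<1$, we have $0<r(t)\le t$ for $t>0$, and so $0<a\le1$. The smoothed trajectory is $y_{p,S_\tau}(t)=(p-1)^2t-r(t)$. Completing the square gives
$$L_\tau(p)=\tfrac13\big((p-1)^2-a\big)^2+\int_0^1r^2\,dt-\tfrac13a^2 .$$
The point $1+\sqrt a$ lies in the interior of $P$. It is therefore a minimizer, with $L_\tau''(1+\sqrt a)=8a/3>0$, and every minimizer satisfies $|p_\tau-1|=\sqrt a$.

(c) Since $y_{p,S_\tau}-y_{p,S}=-r$ for all $p$, we have $|L_\tau^{1/2}(p)-L^{1/2}(p)|\le\|r\|_{\mathcal L^2([0,1])}$, with equality at $p=1$. As $r$ is increasing, it follows that $0<\delta_\tau\le r(1)$. The function $S_\tau$ is symmetric about $\frac12$, so $r(t)\ge r(\frac12)=\frac12r(1)$ for $t\ge\frac12$. Therefore
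$$|p_\tau-1|^2=a\ge\frac32\,r(1)\int_{1/2}^1t\,dt=\frac9{16}\,r(1)\ge\frac9{16}\,\delta_\tau .\qquad∎$$
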